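\documentclass[preprint,amsmath,amssymb]{revtex4}
\begin{document}

\title{Bounding the Spike Triggered Average of One-Dimensional Neurons at Any Noise Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In weak white noise, the spike triggered average (STA) of a phase oscillator is proportional to the slope of its phase-resetting curve (PRC), which suggests that it can be arbitrarily large. We show that its integral has a ceiling that does not depend on the PRC. We consider smooth one-dimensional neurons, oscillatory or excitable, driven by Gaussian white noise of any intensity $\sigma^2$. Their sensitivity to input is assumed to vanish at the spike and at no more than finitely many other phases, with positive drift at these phases. We prove that the charge delivered before a spike is exactly a Brownian motion plus twice the {\em setback}, the charge needed to return the neuron to the furthest phase it has reached. For phase oscillators it follows that the integral of the STA over the last $t$ units of time is at most $\sigma\sqrt{8t/\pi}$ in absolute value, and that the PRC estimated by integrating the STA is an average of values of the true PRC. For the whole class, the total area of the STA (in the Ces\`aro sense) is at most $2\sigma/(3\sqrt r)$ in absolute value, where $r$ is the firing rate. Both constants are best possible.
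\end{abstract}

\maketitle

A neuron can be described by its equations of motion or by the stimuli that precede its spikes, and few general statements connect the two descriptions. One of them is due to Ermentrout, Gal\'an and Urban \cite{egu}: when a regularly firing neuron receives weak white noise, its spike triggered average (STA) is a multiple of the slope of its phase-resetting curve (PRC). Taken at face value, this says that a steeper PRC always gives a larger STA. Yet in their simulations the reconstructed curves lose their shape, and for the Hodgkin-Huxley model their amplitude, as the noise grows. Here we ask how large the STA of a one-dimensional neuron can be. We first introduce a dynamical variable, the setback, and show that it accounts exactly for the difference between the spike triggered ensemble and white noise. From this we obtain two sharp bounds, one for oscillators in terms of the time before the spike and one that also covers excitable neurons in terms of the firing rate. We recover the relation of \cite{egu} as a limit.

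The neurons that we consider obey the Stratonovich equation
\begin{equation}
\label{eq:model}
d\theta=\omega(\theta)\,dt+\Delta(\theta)\circ dW,
\end{equation}
where $W$ is a Brownian motion with variance $\sigma^2>0$ per unit time, so that the stimulus $x=dW/dt$ is white noise. The phase $\theta$ is real, and a spike occurs whenever it reaches a multiple of $T$. We assume throughout:
\begin{quote}
(A) The functions $\omega$ and $\Delta$ are smooth and $T$-periodic, $\Delta(0)=0$, $\Delta$ has finitely many zeros per period, and $\omega>0$ at each of these zeros.
\end{quote}
When $\omega\equiv1$ this is the phase model of \cite{egu} and $\Delta$ is the PRC; we then call the neuron an {\em oscillator}. Allowing $\omega$ to change sign brings in excitable cells such as the theta neuron. Adding a bias current $I$ replaces $\omega$ by $\omega+I\Delta$, which preserves (A). We call an open interval between consecutive zeros of $\Delta$ a {\em lobe}. Let $M_t=\sup_{s\le t}\theta_s$ be the furthest phase reached so far. The setback is
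\begin{equation}
\label{eq:setback}
D_t=\int_{\theta_t}^{M_t}\frac{d\phi}{\Delta(\phi)},
\end{equation}
with $D_t=0$ when $\theta_t=M_t$. It is the signed charge of the brief pulse that would carry the neuron from $\theta_t$ back to $M_t$.

On the side of coding, we average over spikes. Successive interspike cycles, together with their stimuli, are independent and identically distributed, and we show below that their mean length $1/r$ is finite. The spike triggered ensemble is the two-sided sequence of such cycles with a spike at time $0$, where we set $\theta_0=0$. We write $\langle\cdot\rangle$ and $\Pr$ for averages and probabilities in this ensemble, and $E$ for ordinary expectations. Since white noise has no pointwise values, we work with the charge delivered in the last $t$ units of time and with its mean,
\[
X_t=W_0-W_{-t},\qquad Q(t)=\langle X_t\rangle=\int_0^t\mbox{STA}(s)\,ds.
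\]
In this notation the weak noise relation of \cite{egu}, $\mbox{STA}(t)=-\sigma^2\Delta'(-t)$, reads $Q(t)=\sigma^2\Delta(-t)$.

\bigskip
{\it Theory-}
We begin by checking that the setback is well defined and continuous. Let $z$ be a zero of $\Delta$. The It\^o drift $\omega+\sigma^2\Delta\Delta'/2$ equals $\omega(z)$ at $z$, so $Y=\theta-z$ satisfies $dY=(\omega(z)+\alpha_tY)\,dt+\beta_tY\,dW$ with bounded adapted $\alpha,\beta$. Therefore
\[
Y_t=Z_t\left(Y_0+\omega(z)\int_0^t\frac{ds}{Z_s}\right),
\]
where $Z>0$ solves the homogeneous equation with $Z_0=1$. The bracket is strictly increasing, so each zero is visited at most once and is crossed upward. In particular, whenever $\theta_t<M_t$, the two lie in the same lobe. Within a lobe the variable $v=\int d\phi/\Delta$ obeys $dv=(\omega/\Delta)\,dt+dW$. Thus, while $\theta<M$,
\begin{equation}
\label{eq:dD}
dD=-\frac{\omega(\theta)}{\Delta(\theta)}\,dt-dW.
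\end{equation}
Continuity of $D$ is in question only at a time $t_0$ when $\theta$ crosses a zero. For $t$ near $t_0$, let $g\le t$ be the last time at which $\theta=M$. Since $t_0$ is the first visit to that zero, $g\to t_0$ as $t\to t_0$. By (\ref{eq:dD}), $D_t+\int_g^t(\omega/\Delta)\,ds=W_g-W_t$. Near the zero $\omega>0$, so the two terms on the left have the same sign, and $|D_t|\le|W_t-W_g|\to0$.

Next we compute the mean time $\mu(d\theta,dm)$ that the pair $S=(\theta,M)$ spends in $d\theta\,dm$ during the cycle from $0$ to $T$. For two points of the same lobe $(z_-,z_+)$, put
\[
U(\theta,m)=\frac{2}{\sigma^2}\int_\theta^m\frac{\omega}{\Delta^2}\,d\phi .
\]
With a reference point $\phi_0$ in the lobe, the diffusion (\ref{eq:model}) has scale density $s'(\phi)=e^{-U(\phi_0,\phi)}/|\Delta(\phi)|$ and speed density $n(\phi)=2e^{U(\phi_0,\phi)}/(\sigma^2|\Delta(\phi)|)$. Because $\omega(z_-)>0$ and $1/|\Delta|$ is not integrable at $z_-$, the scale function tends to $-\infty$ there. The usual Green's function formula (\cite{ry}, Ch.~VII) then says that, starting from $\phi<m$, the mean time spent in $d\theta$ before hitting $m$ is $[s(m)-s(\max(\theta,\phi))]\,n(\theta)\,d\theta$. A path started at $z_-$ enters the lobe at once, so we may let $\phi\downarrow z_-$. The times before hitting $m$ are exactly those with $M<m$. Differentiating in $m$, we find that $\mu$ has the density
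\begin{equation}
\label{eq:mu}
\mu(\theta,m)=\frac{2}{\sigma^2}\,\frac{e^{-U(\theta,m)}}{\Delta(\theta)\Delta(m)}
\end{equation}
on the pairs $\theta<m$ that share a lobe in $(0,T)$.

To see that every lobe is crossed in finite mean time, choose $c>0$ and $C\ge0$ with $\omega\ge c-C\Delta^2$, as (A) permits. Then $e^{-U}\le e^{2CT/\sigma^2}K$, where $K(\theta,m)=\exp(-2c\sigma^{-2}\int_\theta^m\Delta^{-2}d\phi)$. Both $2\sigma^{-2}\int K\Delta(m)^{-2}dm$ and $2\sigma^{-2}\int K\Delta(\theta)^{-2}d\theta$ are integrals of exact derivatives and are at most $1/c$. The Cauchy-Schwarz inequality gives, for intervals $J,J'\subset[0,T]$,
\begin{equation}
\label{eq:mass}
\mu(J\times J')\le c^{-1}e^{2CT/\sigma^2}\sqrt{|J|\,|J'|}.
\end{equation}
So the total mass $1/r$ is finite. By Doob's inequality, the oscillation of $W$ over one cycle has finite mean, and by Wald's identity so does $|X_t|$.

The process $S$, taken modulo $T$, is Markov and restarts at each spike. We use two standard facts about such processes \cite{asm}. The measure $\mu$ is invariant, so $r\mu$ is the stationary law of $S$. In the stationary regime, with spike times $\tau_j$, Campbell's formula holds for every nonnegative or integrable $f$:
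\begin{equation}
\label{eq:campbell}
E\sum_j f(\tau_j,\mbox{path seen from }\tau_j)=r\int\langle f(t,\mbox{path})\rangle\,dt .
\end{equation}

The key observation concerns the effect of a bias current $I=k\sigma^2$. It adds $2kD$ to $U$, so by (\ref{eq:mu}) the invariant measure of the biased neuron is
\begin{equation}
\label{eq:tilt}
\mu_I=e^{-2kD}\mu .
\end{equation}
By Girsanov's theorem, the same bias weights the paths on $[0,t]$ from a given initial state by $\exp(k(W_t-W_0)-k^2\sigma^2t/2)$. We now write out the invariance of $\mu_I$ for the test function $e^{2kD}f(S)$, with $f\ge0$ bounded. In terms of the stationary {\em unbiased} neuron it says
\[
E\left[e^{-2kD_0}\,e^{k(W_t-W_0)-k^2\sigma^2t/2}\,e^{2kD_t}f(S_t)\right]=r\int f\,d\mu .
\]
With $V=W+2D$, this becomes
\[
E\left[e^{k(V_t-V_0)}f(S_t)\right]=e^{k^2\sigma^2t/2}\,E f(S_t)
\]
for all real $k$. Hence $V_t-V_0$ is centered Gaussian with variance $\sigma^2t$ and is independent of $S_t$.

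Take times $t_0<\dots<t_n$, and suppose that the first $n-1$ increments of $V$ are independent of each other and of $S_{t_{n-1}}$. The pair $(V_{t_n}-V_{t_{n-1}},S_{t_n})$ is a function of $S_{t_{n-1}}$ and of later increments of $W$, so it is independent of those $n-1$ increments. Its two entries are independent of each other by stationarity and the last paragraph. By induction and the continuity of $V$, the process $(V_0-V_{-t})_{t\ge0}$ is a Brownian motion independent of $S_0$. It is therefore independent of all spikes after time $0$.

It remains to condition on a spike. Let $f$ be a bounded continuous function of finitely many differences $V_0-V_{-t_i}$ with $t_i\ge0$, and let $f_u$ be the same function of the differences $V_{-u}-V_{-u-t_i}$. Let $\tau_1$ be the first spike after time $0$ in the stationary regime, and let $\tau_-$ be the length of the cycle ending at time $0$ in the spike triggered ensemble. By independence and (\ref{eq:campbell}),
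\[
Ef=E[f\mid\tau_1\le\epsilon]
=\frac{\int_0^\epsilon\langle f_u\,1_{\tau_-\ge u}\rangle\,du}{\int_0^\epsilon\langle 1_{\tau_-\ge u}\rangle\,du}.
\]
As $\epsilon\to0$ the right side tends to $\langle f\rangle$, because $V$ is continuous. Since $D_0=0$ at a spike, we arrive at the main identity.

{\em Result 1. Assume (A) and let $\sigma>0$. In the stationary regime, $W+2D$ has Brownian increments, and its past increments are independent of the present state and of all future spikes. In the spike triggered ensemble,
\begin{equation}
\label{eq:main}
X_t=B_t+2D_{-t}\qquad(t\ge0),
\end{equation}
where $B$ is a Brownian motion with variance $\sigma^2$ per unit time. In particular $Q(t)=2\langle D_{-t}\rangle$.}

The two terms in (\ref{eq:main}) are not independent, and their dependence is what limits the STA. Assume that $\omega\ge0$ and suppose that $D_{-t}>0$. Let $-s$ be the first time after $-t$ at which $D$ vanishes, so that $0\le s<t$ and $X_s=B_s$. On $[-t,-s]$ the phase stays in a lobe where $\Delta>0$, and integrating (\ref{eq:dD}) gives
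\[
D_{-t}=X_t-X_s+\int_{-t}^{-s}\frac{\omega}{\Delta}\,du\ \ge\ X_t-B_s .
\]
Substituting this in (\ref{eq:main}) yields $B_t\le X_t\le2B_s-B_t$. If $D_{-t}<0$ all of these inequalities are reversed, and if $D_{-t}=0$ then $X_t=B_t$. In every case,
\begin{equation}
\label{eq:sandwich}
2\min_{s\le t}B_s-B_t\ \le\ X_t\ \le\ 2\max_{s\le t}B_s-B_t .
\end{equation}
Pitman's theorem \cite{pitman} states that twice the running maximum of a standard Brownian motion, minus the motion itself, is a three-dimensional Bessel process. That is, it has the law of the distance from the origin of a Brownian motion in space. The two outer terms of (\ref{eq:sandwich}) are thus distributed as $\mp\sigma\sqrt t\,\chi$, where $\chi$ has the Maxwell density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$ on $y>0$ and mean $\sqrt{8/\pi}$. The neuron has dropped out of the bounds.

{\em Result 2. Assume (A) and $\omega\ge0$, as holds for every oscillator. For all $\sigma,t,a>0$,
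\begin{equation}
\label{eq:ceiling}
\Pr\left(\pm X_t>a\sigma\sqrt t\right)\le P(\chi>a),
\qquad
\left|\int_0^t{\rm STA}(s)\,ds\right|\le\sigma\sqrt{\frac{8t}{\pi}} .
\end{equation}}

This also limits the response of a population to a step of any size. Let a current $I=k\sigma^2$ be switched on at time $0$ in the stationary regime. We apply Girsanov's theorem at each spike time and sum with (\ref{eq:campbell}). The mean number of spikes in $(0,L]$ is then $\int_0^Lr_I(t)\,dt$, where
\begin{equation}
\label{eq:step}
r_I(t)=r\left\langle e^{kX_t-k^2\sigma^2t/2}\right\rangle .
\end{equation}
Put $h=|I|\sqrt t/\sigma$ and let $\Phi$ be the standard normal distribution function. For $\omega\ge0$, Result 2 gives
\begin{equation}
\label{eq:psi}
\Psi(-h)\le\frac{r_I(t)}{r}\le\Psi(h),\qquad
\Psi(h)=e^{-h^2/2}Ee^{h\chi}=2(1+h^2)\Phi(h)+2h\Phi'(h).
\end{equation}
Note that $\Psi(h)\le\Psi(h)+\Psi(-h)=2(1+h^2)$.

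Equation (\ref{eq:step}) shows that the condition $\omega\ge0$ cannot be dropped. Suppose that $\Delta\ge0$ and that $\omega<0$ somewhere. By (\ref{eq:mu}), $r$ is then exponentially small in $1/\sigma^2$. Choose $I>0$ and $c>0$ with $\omega+I\Delta\ge c$. By (\ref{eq:mass}), the mean cycle length of the biased neuron is at most $T/c$ for every $\sigma$, and so is its mean time to spike from any phase. With $L=2T/c$, Markov's inequality gives $\int_0^Lr_I\,dt\ge1/2$. If the upper tail bound in (\ref{eq:ceiling}) held for all $t\le L$ and $a>0$, this integral would be at most $2rL(1+I^2L/\sigma^2)$, which tends to zero with $\sigma$. Thus {\em among neurons with $\Delta\ge0$ that satisfy (A), the tail bound holds at every noise strength if and only if $\omega\ge0$.}

We turn to the total area of the STA, and again allow $\omega$ to change sign. Let $r(I)$ be the stationary rate at bias $I$. By (\ref{eq:tilt}), $1/r(I)=\int e^{-2ID/\sigma^2}d\mu$. This is finite for all $I$, so $D$ is $\mu$-integrable and we may differentiate under the integral. Result 1 and the renewal-reward theorem, applied to the cycles that precede the spike, give
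\begin{equation}
\label{eq:area}
\bar Q\equiv\lim_{L\to\infty}\frac1L\int_0^LQ(t)\,dt=2r\int D\,d\mu=\sigma^2\frac{r'(0)}{r}.
\end{equation}
This is the area of the STA in the Ces\`aro sense, and it equals $\int_0^\infty\mbox{STA}\,dt$ whenever that integral converges.

To bound it, we use on each lobe the coordinate $u=\int d\phi/|\Delta|$, which ranges over the real line. Then (\ref{eq:mu}) becomes $2\sigma^{-2}[w(y)/w(u)]\,dy\,du$ on $y<u$, where $w=e^{U(\phi_0,\cdot)}>0$, and $|D|=u-y$. Fix $u_0$ and define, for $u>u_0$,
\[
a(u)=\frac{\int_{u_0}^uw(y)\,dy}{w(u)},\qquad
b(u)=\frac{\int_{u_0}^u(u-y)w(y)\,dy}{\int_{u_0}^uw(y)\,dy},\qquad
G(u)=\int_{u_0}^ua(y)\,dy .
\]
The region $u_0<y<u$ has $\mu$-measure $2\sigma^{-2}G(\infty)$, and the integral of $|D|$ over it is $2\sigma^{-2}\int ab\,du$. Differentiation gives $b'=1-b/a$, whatever $w$ may be. Hence
\[
(b^2)'=\frac a2-\frac{(a-2b)^2}{2a}\le\frac{G'}{2}.
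\]
Since $b\to0$ as $u\downarrow u_0$, we get $b\le\sqrt{G/2}$, and so
\[
\int_{u_0}^\infty ab\,du\le\int\sqrt{G/2}\ dG=\frac{\sqrt2}{3}\,G(\infty)^{3/2}.
\]
Letting $u_0\to-\infty$, we see that a lobe of $\mu$-measure $m_j$ contributes at most $\sigma m_j^{3/2}/3$ to $\int|D|\,d\mu$. The $m_j$ add up to $1/r$, so $\int|D|\,d\mu\le\sigma r^{-3/2}/3$. We insert this in (\ref{eq:area}), and recall that (A) holds at every bias.

{\em Result 3. For every neuron satisfying (A), oscillatory or excitable, every $\sigma>0$ and every bias $I$,
\begin{equation}
\label{eq:gain}
|\bar Q|\le\frac{2\sigma}{3\sqrt r},\qquad
\left|\frac{d}{dI}\sqrt{r(I)}\right|\le\frac{1}{3\sigma}.
\end{equation}}

Finally, we connect the setback to the PRC. Let $\omega\equiv1$. For $z$ in a lobe $(z_-,z_+)$ define
\[
p(z)=\frac{2}{\sigma^2}\int_z^{z_+}\frac{e^{-U(z,m)}}{\Delta(m)}\,dm
=\int_z^{z_+}\Delta(m)\,d_m\!\left(1-e^{-U(z,m)}\right),
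\]
and set $p=0$ at the zeros of $\Delta$. Since $U(z,m)$ increases from $0$ to $\infty$ on $(z,z_+)$, $p(z)$ is an average of values of $\Delta$. Integration by parts gives
\[
p(z)-\Delta(z)=\int_z^{z_+}\Delta'(m)\,e^{-U(z,m)}\,dm .
\]
This tends to zero at both ends of the lobe, so $p$ is continuous. It also shows that $|p-\Delta|\le\sigma^2\|\Delta'\|_\infty\|\Delta\|_\infty^2/2$. From (\ref{eq:mu}) we have $\int_z^{z_+}\mu(\theta,m)\,dm=\sigma^2\Delta(z)p(z)\mu(\theta,z)/2$ for $\theta<z$. Inserting (\ref{eq:setback}) and exchanging the order of integration, we get
\[
\int_\theta^{z_+}2D\,\mu(\theta,m)\,dm=\sigma^2\int_\theta^{z_+}p(z)\,\mu(\theta,z)\,dz .
\]
Thus, in the stationary regime, $H=2D-\sigma^2p(M)$ has mean zero given $\theta$. Let $N$ be the number of spikes in $(0,L]$. Its conditional mean given $S_0$ is a bounded function of $\theta_0$ alone, so by (\ref{eq:campbell})
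\[
0=E[H_0N]=r\int_0^L\langle H_{-t}\rangle\,dt
\]
for every $L$. The integrand is continuous, by dominated convergence and (\ref{eq:sandwich}), and hence it vanishes.

For $y>0$, the event $M_{-t}<-y$ occurs exactly when the passage from the first visit to $-y$ to the spike at $0$ takes less than $t$. This passage time tends to $y$ in probability as $\sigma\to0$, so $M_{-t}\to-t$ in probability. Together with Result 1, this proves the following.

{\em Result 4. For every oscillator satisfying (A), and all $\sigma,t>0$,
\begin{equation}
\label{eq:average}
\frac{Q(t)}{\sigma^2}=\langle p(M_{-t})\rangle,\qquad
\min\Delta\le\frac{Q(t)}{\sigma^2}\le\max\Delta .
\end{equation}
For fixed $t$, $Q(t)/\sigma^2\to\Delta(-t)$ as $\sigma\to0$.}

The last statement is the relation of \cite{egu} in integrated form. Read through Result 1, it says that a weakly driven oscillator has a mean setback of $\sigma^2\Delta/2$.

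\bigskip
{\it Examples-}
We first show that the constants in Results 2 and 3 cannot be improved, even among oscillators. Let $\omega\equiv1$. For $A,\ell>0$ put $\epsilon=A^{-3}$ and $T=A\ell+2\epsilon$. Choose a smooth periodic PRC that vanishes at $0$, is positive on $(0,T)$ and equals $A$ on $[\epsilon,T-\epsilon]$. On this plateau the variable $v=(\theta-\epsilon)/A$ ranges over $[0,\ell]$ and obeys $dv=dt/A+dW$. By (\ref{eq:mass}) with $c=1$ and $C=0$,
\begin{equation}
\label{eq:ends}
\mu\{\theta\le\epsilon\ \mbox{or}\ M\ge T-\epsilon\}\le2\sqrt{\epsilon T}.
\end{equation}

Fix $\ell$ and let $A\to\infty$. The right side of (\ref{eq:ends}) tends to zero. In the coordinate $v$, the density of the remaining part of $\mu$ converges uniformly to $2/\sigma^2$ on the triangle $0<v<v'<\ell$, where $D=v'-v$. Hence $1/r\to\ell^2/\sigma^2$ and, since $D\ge0$, $\liminf\int D\,d\mu\ge\ell^3/(3\sigma^2)$. By (\ref{eq:area}) and (\ref{eq:gain}), $\bar Q\sqrt r/\sigma\to2/3$. Since $\ell$ is arbitrary, {\em Result 3 is sharp at every noise strength and every limiting firing rate.}

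Now take $\ell=A\to\infty$, so that the right side of (\ref{eq:ends}) again tends to zero. Fix $y>0$. In the cycle before the spike, restart $W$ when $v$ first reaches $\ell-y$, and let $\tau_y$ be the time at which the restarted motion reaches $y$. With probability tending to one, $v$ reaches $\ell$ before $0$. The time it takes converges to $\tau_y$, and by (\ref{eq:ends}) the further time to the spike tends to zero in mean. On the event $\tau_y>t$, the charge $X_t$ therefore converges in probability to $W_{\tau_y}-W_{\tau_y-t}$.

By the time reversal theorem of Williams \cite{williams}, the process $(W_{\tau_y}-W_{\tau_y-t})_{t\le\tau_y}$ has the law of $\sigma$ times a three-dimensional Bessel process, run until this product last equals $y$. Letting $y\to\infty$, we conclude that $X_t$ converges in law to $\sigma\sqrt t\,\chi$. The tail bounds in (\ref{eq:ceiling}) make its mean and its exponential moments converge as well. Replacing $\Delta$ by $-\Delta$ reverses the sign of $X$. Thus {\em for every $\sigma$ and $t$, the bounds (\ref{eq:ceiling}) and (\ref{eq:psi}) are sharp over oscillators of unrestricted period.} In both limits the extremal neuron behaves as a perfect integrator with a floor at its reset, the model of \cite{fusi} at zero drift.

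We next consider the curves $\Delta=\sin\theta$ and $\Delta=1-\cos\theta$ simulated in \cite{egu}. Inequality (\ref{eq:mass}) gives $r\ge1/T$, in agreement with the rise in firing rate seen there. By (\ref{eq:average}), the estimate $Q/\sigma^2$ never leaves the range of the true PRC. For $1-\cos\theta$, or any other nonnegative PRC, no amount of noise can give it a negative region. By (\ref{eq:ceiling}), the estimate is at most $\sqrt8/\sigma$ at all lags up to $\pi$. It must therefore fall short of the peak $\Delta(-\pi)=2$ of $1-\cos\theta$ once $\sigma>\sqrt2$, and at $\sigma=2.8$ it can reach only about half of it. The tail bound is just as concrete. For any oscillator and any fixed $t$, fewer than 3\% of the spikes are preceded by a charge exceeding $3\sigma\sqrt t$.

The theta neuron has $\Delta=1-\cos\theta$ and $\omega=1+\cos\theta+I\Delta$. With $v=-\cot(\theta/2)$ it becomes $dv=(v^2+I)\,dt+dW$, and it is excitable for $I<0$. Taking $\sigma^2=2$ and integrating (\ref{eq:mu}) at fixed $D$, we get
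\[
\frac1{r(I)}=\sqrt\pi\int_0^\infty D^{-1/2}\,e^{-ID-D^3/12}\,dD .
\]
This is the known rate formula \cite{llb}, whose variable of integration turns out to be the setback. At $I=0$ it gives $1/r\approx4.98$ and $\bar Q=2\cdot12^{1/3}\,\Gamma(1/2)/\Gamma(1/6)\approx1.46$. This standard model thus attains 69\% of the bound (\ref{eq:gain}).

The leaky integrate-and-fire neuron $dv=(I-v)\,dt+dW$, with threshold $v_T$ and reset $v_R$, does not satisfy (A), but Result 1 holds for it too. Let $M$ be the largest voltage since the last spike and let $D=M-v$, which is continuous through spikes. The same Green's function gives $\mu=2\sigma^{-2}\exp(-2\sigma^{-2}\int_v^m(I-y)\,dy)$ on $v<m$, $v_R<m<v_T$. This has finite mass for all $I$ and obeys (\ref{eq:tilt}), so the proof of Result 1 applies unchanged. The integrated STA is exactly twice the spike triggered mean of the drop in voltage below its running maximum. When $I\ge v_T$ the drift is nonnegative and the proof of Result 2 applies as well. We make no claim about Result 3 here, since its proof uses the fact that the neuron cannot fall below its reset.

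\bigskip
{\it Discussion-}
Result 2 says that an oscillator cannot reserve its spikes for rare, large surges of charge, however its PRC is shaped. An excitable neuron with $\Delta\ge0$ can do so when the noise is weak. The bounds (\ref{eq:ceiling}) and (\ref{eq:gain}) involve only $\sigma$, $t$ and $r$, so they can be checked without fitting a model. A measured STA that violates (\ref{eq:ceiling}) rules out every oscillator satisfying (A) at once. The main limitations are that the neuron has a single state variable and that the stimulus is Gaussian, white and the only source of noise. We have proved nothing about the Hodgkin-Huxley equations, where strong input carries the state away from the limit cycle.

The relation of \cite{egu} has been developed for weak noise by weighting the intervals \cite{ota} and by coloring the stimulus \cite{morinaga}. The distortion of PRC estimates by strong noise is examined in \cite{hesse}. At finite noise, Paninski \cite{paninski} computed the STA of integrate-and-fire cells from their forward and backward equations and found a square root singularity at the spike. This is the $\sqrt t$ behavior that appears here as a ceiling. Small noise theories based on the most likely path were given in \cite{paninski2,badel}, and Famulare and Fairhall \cite{ff} approximated the STA of nonlinear models by stochastic linearization. These works compute or approximate the STA of a given model, whereas our bounds are uniform over models. The proportionality between the STA and the linear response of the rate, of which the outer equality in (\ref{eq:area}) is a case, is well known \cite{hong,lindner}. How the speed of that response depends on spike generation was studied in \cite{fourcaud}. Equation (\ref{eq:psi}) gives the exact limit on the step response of oscillators, beyond the linear range.

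The probabilistic mechanism has a long history. For a perfect integrator with constant drift, $D$ is a Brownian queue, and Result 1 is the Brownian form of Burke's output theorem \cite{burke,hw}. Its connection with Pitman's theorem is explained by O'Connell and Yor \cite{oy}. Pitman's theorem was extended to one-dimensional diffusions by Saisho and Tanemura \cite{st} and by Rauscher \cite{rauscher}, and within a single lobe (\ref{eq:main}) is a close relative of their results, read backward in time. The argument through (\ref{eq:tilt}) carries the identity across spikes and across changes in the sign of the PRC. To our knowledge, the resulting description of the spike triggered ensemble and the sharp bounds (\ref{eq:ceiling}), (\ref{eq:psi}) and (\ref{eq:gain}) are new.

We have shown that, for neurons satisfying (A), subtracting twice the setback turns the spike triggered charge back into Brownian motion. The setback is defined through the ordering of phases, and so has no obvious counterpart when there is a second state variable. Whether the STA of an adapting or resonant oscillator has a comparable ceiling remains open.

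\end{document}
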